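# The cost of inner iterations in descentwise inexact proximal algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** An inexact proximal algorithm solves a sequence of closely related subproblems. Fuentes, Malick and Lemaréchal asked whether the inner solver can profit from this. We determine how much can be gained by deterministic first-order solvers, in unrestricted dimension, for a convex function with $L$-Lipschitz gradient and a fixed proximal parameter $t$.

The task is to produce $K$ steps passing their two tests with relative tolerance $m\in[K^{-1/2},0.9]$, stopping earlier if the gradient norm is halved. Assume $K$ and $tL$ are large enough. If trial points stay within a fixed multiple (at least 6) of $t\|\nabla f(x_k)\|$ from the current iterate $x_k$, the optimal number of evaluations has exact order $K+K^{3/4}\sqrt{tL/m}$. Without this restriction it has order $\sqrt{KtL}/m$, up to a factor $\log^2K$. In particular, when $m=K^{-1/2}$, recycling information saves at most a logarithmic factor over solving the subproblems separately.

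**Keywords** Proximal algorithm · Warm starts · Oracle complexity · Lower bounds

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction, questions, ideas

### 1.1 Proximal subproblems, warm restarts

Let $f\colon\mathbb R^n\to\mathbb R$ be convex, with an $L$-Lipschitz gradient. To minimize $f$, the proximal algorithm with parameter $t>0$ moves from $x_k$ to an approximate solution $x_{k+1}$ of

$$\min_y\ \tilde f_k(y):=f(y)+\frac1{2t}\|y-x_k\|^2. \tag{1.1}$$

Write $g_k:=\nabla f(x_k)$ and $v_k:=x_{k-1}-x_k$. Fuentes, Malick and Lemaréchal [FML12] require each step to pass two tests:

$$f(x_{k-1})-f(x_k)\geqslant \frac{m_1}{2}\|g_k\|\,\|v_k\|, \tag{1.2}$$

$$\|v_k-tg_k\|\leqslant m\max\{t\|g_k\|,\|v_k\|\}. \tag{1.3}$$

Here $0<m_1<1$, and the tolerance $m$ (their $m_2$) equals $0.9$ in their experiments. The second test comes from [SS99, HS05].

Their code carries quasi-Newton information from one subproblem to the next. Their final section asks whether inner solvers can be designed to exploit the structure of (1.1) and its repetition. We answer this question, in the worst-case sense, for solvers using function values and gradients. The closest earlier results that we know are of three kinds:

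- bounds for one strongly convex problem, which costs about $\sqrt{1+tL}$ gradients in the case of (1.1) (see [NY83, Nes04], and [LOZ23] for gradient-based stopping tests);
- analyses of warm starts in proximal schemes, which bound the cost of a subproblem and multiply by the number of subproblems (see [LMH18, LMH19] and [AST21, Chap. 5]);
- Krylov approximations of linear evolution equations, whose cost grows like the square root of the time horizon (see [HL97]).

The first two lead to about $K\sqrt{tL}$ gradients for $K$ steps. The third suggests $\sqrt{KtL}$, but concerns quadratic functions only. Bounds on the memory needed to warm-start a parametric problem are given in [PCSM26]; there, the instances are not generated by the algorithm itself.

### 1.2 Counting the evaluations

A *run* is a sequence $x_0,\dots,x_k$, with $k\leqslant K$, whose steps pass (1.2) and (1.3), and for which

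$$k=K\quad\text{or}\quad\|g_k\|\leqslant\tfrac12\|g_0\|. \tag{1.4}$$

A *call* is an evaluation of $f$ and $\nabla f$ at one point. An *implementation* is a deterministic procedure which, given $x_0$ and the parameters $L,t,m_1,m,K$, makes calls and returns a run. It has unlimited memory and may return any run it likes. Its *cost* is the supremum of its number of calls over all $n$, $f$ and $x_0$.

A warm-started inner solver normally works near the current iterate. Indeed, by convexity, every $y$ with $\tilde f_k(y)\leqslant\tilde f_k(x_k)$ satisfies $\|y-x_k\|\leqslant2t\|g_k\|$. We say that an implementation has *reach* $\rho$ if it calls $x_0$ and then performs outer iterations $k=0,1,\dots$, in such a way that

1. all calls of iteration $k$ are within distance $\rho t\|g_k\|$ of $x_k$;
2. $x_{k+1}$ is one of the points called during iteration $k$.

Throughout the paper we assume

$$tL\geqslant1,\qquad K^{-1/2}\leqslant m\leqslant0.9. \tag{1.5}$$

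The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 1.3 Staying near, looking ahead

Our results are as follows.

| Implementations | Lower bound on the cost | Attainable cost |
|---|---|---|
| reach $\rho\geqslant6$ | $c\rho^{-5/2}\big(K+K^{3/4}\sqrt{tL/m}\big)$ | $C\big(K+K^{3/4}\sqrt{tL/m}\big)$ |
| unrestricted | $c\sqrt{KtL}/m$ | $C(\log K)^2\sqrt{KtL}/m$ |

The first lower bound requires $K\geqslant C\rho^2$. The second requires $K\geqslant C$ and $tL\geqslant81$. If $\frac12$ is replaced in (1.4) by a smaller $\varepsilon$, the lower bounds remain valid, and restarting multiplies the upper bounds by at most $\lceil\log_2(1/\varepsilon)\rceil$.

The exponent $3/4$ has a geometric origin. A convex function can deflect a descent path about $K$ times, in mutually orthogonal directions and by an angle $K^{-1/2}$ each time, without halving its gradient. We hide each deflection so that about $K^{-1/4}\sqrt{tL/m}$ calls are needed to follow it. An implementation of bounded reach meets these obstacles one after another, and pays for them separately.

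Section 2 proves the lower bounds and section 3 constructs the implementations. Replacing $f$ by $tf$, **we assume $t=1$ in all proofs and lemmas**. We close the introduction with the elementary consequences of (1.3) that we need; part (ii) is a case of [FML12, Prop. 1.1].

**Proposition 1.1** *Let $t=1$.*

*(i) The test (1.3) holds if and only if*

$$\|\lambda v_k-g_k\|\leqslant m\|g_k\|\quad\text{for some }\lambda\in\{1,1-m^2\}. \tag{1.6}$$

*In that case*

$$\|v_k\|\leqslant10\|g_k\|,\qquad\|v_k-g_k\|\leqslant10m\|g_k\|,\qquad f(x_{k-1})-f(x_k)\geqslant\tfrac1{10}\|g_k\|^2. \tag{1.7}$$

*(ii) If (1.3) holds with $m/2$ in place of $m$, then both (1.2) and (1.3) hold.*

*Proof* The equivalence follows from the identity

$$\|(1-m^2)v-g\|^2-m^2\|g\|^2=(1-m^2)\big(\|v-g\|^2-m^2\|v\|^2\big).$$

From (1.3) we get $\|v_k\|\leqslant\|g_k\|/(1-m)$, hence the first two inequalities of (1.7). Convexity and (1.6) give

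$$f(x_{k-1})-f(x_k)\geqslant\langle g_k,v_k\rangle\geqslant(1-m)\|g_k\|^2.$$

With tolerance $m/2$, (1.6) bounds the angle between $v_k$ and $g_k$ by $\pi/6$, which proves (ii). □

## 2 Lower bounds

This section establishes Theorem 2.4, for bounded reach, and Theorem 2.6, for arbitrary implementations. Both use the test (1.3) only.

We first prevent an implementation from guessing useful directions, by the resisting oracle of [NY83], in the form given in [CDHS20]. For a function $\varphi$ on $\mathbb R^p$, say that a call at $x$ *reveals* the coordinates in which $\nabla\varphi(x)$ is nonzero.

**Lemma 2.1** *Let $\varphi\colon\mathbb R^p\to\mathbb R$ be convex with $L$-Lipschitz gradient, and take an implementation of finite cost $\mathcal C$. There exist at most $\mathcal C$ calls to $\varphi$, and iterates starting at $x_0=0$ and satisfying (1.3), (1.4) for $\varphi$, such that:*

- *each call is supported on the coordinates revealed by the preceding calls;*
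- *each iterate is supported on revealed coordinates;*
- *if the implementation has reach $\rho$, then so do these calls and iterates.*

*Proof* Start the implementation from $0$ on $f(x)=\varphi(U^\top x)$, where $U$ has $p$ orthonormal columns in $\mathbb R^n$ and $n\geqslant p+\mathcal C+K$. Choose column $j$ when coordinate $j$ is first revealed. Take it orthogonal to the columns already chosen and to all points called so far, including the current one. Choose the remaining columns at the end, orthogonal also to all calls and all iterates.

At each call, the unrevealed coordinates of $U^\top x$ are then zero, so the answer can be computed before their columns are chosen. Now apply $U^\top$ to the calls and iterates. This map is nonexpansive, and $\nabla f(x)=U\nabla\varphi(U^\top x)$. Hence (1.6), (1.4) and the reach are preserved. □

Our first example consists of one-sided copies of Nesterov's chain [Nes04, §2.1.2], activated at successive values of a scalar variable $s$. Let $\rho\geqslant1$ and $A:=10^6\rho^2$, and assume $K\geqslant200A$. Set

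$$I:=\Big\lfloor\frac K{20A}\Big\rfloor-1,\qquad N_0:=\Big(\frac{L}{10^5m\sqrt{AK}}\Big)^{1/2},\qquad N:=\max\{1,\lfloor N_0\rfloor\},\qquad\beta:=\frac1{\sqrt{NK}}.$$

The variable is $x=(s,y)$, where $y$ consists of $I$ blocks $y_i=(y_{i,1},\dots,y_{i,N})$. With the convention $y_{i,0}:=\beta(s-iA)$, define

$$\varphi(x):=-s+\sum_{i=1}^IP_i(x),\qquad P_i(x):=\frac L8\sum_{j=1}^N(y_{i,j-1}-y_{i,j})_+^2. \tag{2.1}$$

This function is convex. The linear part $D$ of the map $x\mapsto(y_{i,j-1}-y_{i,j})_{i,j}$ satisfies

$$\|Dx\|^2\leqslant2\beta^2Is^2+4\|y\|^2\leqslant4\|x\|^2,$$

so $\nabla\varphi$ is $L$-Lipschitz. Also $\varphi(0)=0$ and $\nabla\varphi(0)=(-1,0)$.

Each $P_i$ is constant along the direction $(1,\beta,\dots,\beta)$, whose norm is at most $\sqrt2$. Therefore $\|\nabla\varphi\|\geqslant1/\sqrt2$ everywhere, and (1.4) forces $K$ steps.

Apply Lemma 2.1 to an implementation of reach $\rho$. Write $s_k$ for the first coordinate of $x_k$, and $E:=\sum_{k=1}^K\|g_k\|^2$. By (1.7),

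$$\frac K{20}\leqslant\frac E{10}\leqslant-\varphi(x_K)\leqslant s_K\leqslant\sum_{k=1}^K\|v_k\|\leqslant10\sqrt{KE}.$$

Thus

$$s_K\geqslant(I+1)A,\qquad E\leqslant10^4K. \tag{2.2}$$

For $1\leqslant i\leqslant I+1$, let $a_i$ be the first outer iteration containing a call with $s\geqslant iA$. For $1\leqslant i\leqslant I$, let $b_i$ be the first index with $s_{b_i}\geqslant iA+1$. These indices exist by (2.2), and $a_i<b_i$. The next lemma separates many of these periods from one another.

**Lemma 2.2** *There are at least $K/(100A)$ indices $i$ whose intervals $(a_i,b_i]$ are pairwise disjoint and satisfy*

$$\sum_{a_i<k\leqslant b_i}\|g_k\|^2\leqslant10^6A. \tag{2.3}$$

*Proof* Call $i$ regular if $b_i\leqslant a_{i+1}$. Since $(a_i)$ is nondecreasing, regular indices have disjoint intervals.

Suppose $i$ is not regular, and put $k=a_{i+1}$. Then $s_k<iA+1$, while iteration $k$ contains a call with $s\geqslant(i+1)A$. Hence

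$$[iA+1,(i+1)A]\subset\big[s_k,\,s_k+\rho\|g_k\|\big].$$

For a given $k$, the number $n_k$ of such indices is an integer not exceeding $\rho\|g_k\|/(A-1)$. In particular $n_0=0$. Using $n_k\leqslant n_k^2$, the number of irregular indices is at most

$$\frac{\rho^2E}{(A-1)^2}\leqslant\frac K{99A}.$$

By (2.2), at most $K/(100A)$ regular indices violate (2.3). The claim follows because $I\geqslant K/(25A)$. □

**Lemma 2.3** *If $N_0\geqslant1$ and (2.3) holds, then iterations $a_i,\dots,b_i-1$ contain at least $N$ calls.*

*Proof* Put $T_j:=\frac L4(y_{i,j-1}-y_{i,j})_+$ for $j\leqslant N$, and $T_{N+1}:=0$. The vector $\gamma:=\nabla_{y_i}\varphi$ has components $T_{j+1}-T_j$. Summing them from $j$ to $N$ gives

$$0\leqslant T_j\leqslant\sqrt N\|\gamma\|,\qquad 0\leqslant\partial_sP_i=\beta T_1\leqslant m\|\gamma\|, \tag{2.4}$$

where we used $\beta\sqrt N=K^{-1/2}\leqslant m$.

Let $\gamma_k$ be the value of $\gamma$ at $x_k$. Convexity of $P_i$, (2.4) and (1.7) yield

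$$\begin{aligned}P_i(x_{k-1})-P_i(x_k)&\geqslant\langle\nabla P_i(x_k),v_k\rangle\\&\geqslant\|\gamma_k\|^2-\|\gamma_k\|\,\|v_k-g_k\|-m\|\gamma_k\|\,\|v_k\|\\&\geqslant\|\gamma_k\|^2-20m\|\gamma_k\|\,\|g_k\|\\&\geqslant\tfrac12\|\gamma_k\|^2-200m^2\|g_k\|^2.\end{aligned}$$

A call with $s<iA$ and $y_i=0$ reveals nothing in block $i$. This block is therefore unrevealed before iteration $a_i$, and $P_i(x_{a_i})=0$. Sum the last inequality over $a_i<k\leqslant b_i$. Since $P_i\geqslant0$, (2.3) gives

$$\|\gamma_{b_i}\|\leqslant2\cdot10^4m\sqrt A.$$

Suppose that $y_{i,N}=0$ at $x_{b_i}$. At this point we would have, by (2.4),

$$\frac1{\sqrt{NK}}\leqslant y_{i,0}-y_{i,N}\leqslant\frac4L\sum_{j=1}^NT_j\leqslant\frac{8\cdot10^4m\sqrt A\,N^{3/2}}L.$$

This contradicts $N\leqslant N_0$. So the coordinate $(i,N)$ is revealed before $x_{b_i}$ is called.

Finally, if $y_{i,j}=0$ for all $j>r$, the components of $\gamma$ vanish for $j\geqslant r+2$. Each call thus raises the largest revealed index of the block by at most one. □

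**Theorem 2.4 (Lower bound, bounded reach)** *Assume (1.5), $\rho\geqslant1$ and $K\geqslant2\cdot10^8\rho^2$. Every implementation of reach $\rho$ has cost at least*

$$c\rho^{-5/2}\Big(K+K^{3/4}\sqrt{tL/m}\Big).$$

*Proof* On the example (2.1) there are $K$ outer iterations, hence at least $K$ calls. If $N_0\geqslant1$, Lemmas 2.2 and 2.3 give at least $KN/(100A)\geqslant KN_0/(200A)$ calls. If $N_0<1$, the latter bound follows from the bound $K$. It remains to substitute the values of $N_0$ and $A$. □

A distant call activates all the chains of (2.1) at once, so unrestricted implementations need another example. In it, a call can make progress on two chains only, wherever it is made. We smooth a maximum of affine functions, a technique used for lower bounds in [GN15].

Assume $L\geqslant81$ and $K\geqslant25\cdot10^6$. Redefine the parameters by

$$N:=\lfloor\sqrt L/9\rfloor,\qquad\beta:=20m\sqrt{2N},\qquad\delta:=2\beta^2/L,\qquad\omega:=200m\sqrt K,\qquad I:=\Big\lfloor\frac K{25\omega}\Big\rfloor.$$

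Then

$$N\delta<20m^2,\qquad\omega\geqslant200,\qquad I\geqslant\max\Big\{1,\frac{\sqrt K}{10^4m}\Big\}. \tag{2.5}$$

Again $x=(s,y)$, with $I$ blocks of length $N$. Consider the affine pieces

$$\begin{aligned}\ell_i(x)&:=40m^2\big(is/\omega-i^2/2\big),&&0\leqslant i\leqslant I+1,\\ \ell_{i,j}(x)&:=\ell_i(x)+(N+1-j)\delta+\beta y_{i,j},&&1\leqslant i\leqslant I,\ 1\leqslant j\leqslant N.\end{aligned}$$

Their slopes in $s$ lie in $[0,1/4]$. Let $H$ be the maximum of all these pieces on the set $\{y\leqslant0\}$, and $+\infty$ elsewhere. Define

$$\varphi(x):=-s+\min_z\Big\{H(z)+\frac L2\|z-x\|^2\Big\}. \tag{2.6}$$

Write $\hat x=(\hat s,\hat y)$ for the minimizer in (2.6). By the standard properties of the Moreau envelope, $\varphi$ is convex with $L$-Lipschitz gradient, and

$$\nabla\varphi(x)=(\alpha-1,w),\qquad(\alpha,w):=L(x-\hat x)\in\partial H(\hat x).$$

Thus $0\leqslant\alpha\leqslant1/4$ and $w_{i,j}=\beta\mu_{i,j}+\nu_{i,j}\geqslant0$. Here $\mu_{i,j}$ is the weight of $\ell_{i,j}$ in a convex combination of the pieces active at $\hat x$. The multiplier $\nu_{i,j}\geqslant0$ vanishes when $\hat y_{i,j}<0$.

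Since $H\geqslant\ell_0=0$ and $H(0)=0$, we have $\varphi\geqslant-s$, $\varphi(0)=0$ and $\nabla\varphi(0)=(-1,0)$. Moreover $\|\nabla\varphi\|\geqslant3/4$ everywhere, so (1.4) again forces $K$ steps.

**Lemma 2.5** *At every $x$, the following hold.*

*(i) At most two blocks have a piece $\ell_{i,j}$ active at $\hat x$, and $-\langle w,\hat y\rangle<20m^2$.*

*(ii) Suppose $y_{i,j}=0$ for all $j>r$. Then $w_{i,j}=0$ for $j\geqslant r+2$, and $w_{i,r+1}\ne0$ only if $\ell_{i,r+1}$ is active.*

*(iii) If $|\hat s/\omega-i|\leqslant1/2$ and $y_{i,N}=0$, then $\|w\|\geqslant20m$.*

*Proof* If $\ell_{i,j}$ is active, then $\ell_{i\pm1}(\hat x)-\ell_i(\hat x)\leqslant N\delta<20m^2$. This means $|\hat s/\omega-i|<1$, which holds for at most two values of $i$. Comparison with $\ell_i$ also gives $-\beta\hat y_{i,j}\leqslant N\delta$. Since $\nu_{i,j}\hat y_{i,j}=0$, we obtain $-\langle w,\hat y\rangle\leqslant N\delta$, proving (i).

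Now suppose $y_{i,j}=0$, so that $\hat y_{i,j}=-w_{i,j}/L$. If $w_{i,j}>0$, then $\nu_{i,j}=0$; hence $\ell_{i,j}$ is active and $w_{i,j}\leqslant\beta$. In all cases,

$$\beta\hat y_{i,j}\geqslant-\beta^2/L=-\delta/2.$$

At $\hat x$, the piece $\ell_{i,j}$ is therefore strictly above $\ell_i$ and above every $\ell_{i,j'}$ with $j'>j$. These observations prove (ii).

Under the assumptions of (iii), $\ell_i$ is the largest of $\ell_0,\dots,\ell_{I+1}$ at $\hat x$, and it is strictly below $\ell_{i,N}$. The weights $\mu_{i',j}$ thus sum to one. At most $2N$ of them are nonzero, so $\|w\|\geqslant\beta/\sqrt{2N}=20m$. □

**Theorem 2.6 (Lower bound, general case)** *Assume (1.5), $tL\geqslant81$ and $K\geqslant25\cdot10^6$. Every implementation has cost at least $c\sqrt{KtL}/m$.*

*Proof* Apply Lemma 2.1 to (2.6). We use a superscript $k$ for the quantities $y,\hat y,w,\hat s$ attached to $x_k$.

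We claim that $\|w^k\|<20m$ for all $k$. This holds for $k=0$. At a first index where it fails, put $W:=\|w^k\|\geqslant20m$. Since $\|g_k\|\leqslant1+W$, (1.6) gives

$$\lambda\langle y^{k-1}-y^k,w^k\rangle\geqslant W^2-m(1+W)W\geqslant\frac{W^2}{20}\geqslant20m^2,$$

with $0<\lambda\leqslant1$. On the other hand,

$$\langle y^{k-1}-y^k,w^k\rangle=\langle\hat y^{k-1},w^k\rangle-\langle\hat y^k,w^k\rangle+\frac1L\langle w^{k-1}-w^k,w^k\rangle.$$

The first term is nonpositive because $\hat y^{k-1}\leqslant0\leqslant w^k$. The third is nonpositive because $\|w^{k-1}\|<W$. The second is less than $20m^2$ by Lemma 2.5(i). This contradiction proves the claim.

It follows that $\|g_k\|\leqslant19$ and $\|v_k\|\leqslant190$, so $|\hat s^k-\hat s^{k-1}|\leqslant191<\omega$. Also $\hat s^0=0$, and (1.7) gives

$$\hat s^K\geqslant-\varphi(x_K)-\frac1{4L}\geqslant\frac{9K}{160}-\frac1{4L}\geqslant I\omega.$$

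For each $i=1,\dots,I$, some iterate therefore satisfies $|\hat s^k/\omega-i|\leqslant1/2$. By the claim and Lemma 2.5(iii), its coordinate $(i,N)$ is nonzero, and so has been revealed.

Consider the sum, over the blocks, of the largest revealed index. It starts at $0$ and ends at $NI$. By Lemma 2.5(i) and (ii), a call increases it by at most two. There are thus at least $NI/2$ calls, and (2.5) concludes. □

## 3 Matching implementations

We now show that Theorem 2.4 is sharp for each fixed $\rho\geqslant6$, and that Theorem 2.6 is sharp up to logarithms. If $g_0=0$ there is nothing to do. Otherwise we replace $f$ by $x\mapsto f(x_0+\|g_0\|x)/\|g_0\|^2$, which preserves $L$, the tests and the reach. Hence we assume $\|g_0\|=1$.

### 3.1 Solving one internal problem

Both implementations use the following routine. It is the recursive regularization of [All18, LOZ23]; we give the proof because the location of the calls matters here.

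**Lemma 3.1** *Let $\psi$ be convex with $L$-Lipschitz gradient. Given $\bar x$, $\tau>0$ and $0<\sigma\leqslant1/2$, let $y^*$ minimize $F:=\tau\psi+\frac12\|\cdot-\bar x\|^2$. With at most $C\sqrt{1+L\tau}\log(1/\sigma)$ calls, all within distance $\|\bar x-y^*\|$ of $y^*$, one can find and call a point $y$ such that*

$$\|y-y^*\|\leqslant\|y-\bar x+\tau\nabla\psi(y)\|\leqslant\sigma\|y-\bar x\|. \tag{3.1}$$

*Proof* We use a standard property of Nesterov's method [AST21, Chap. 4]. On a convex function with $\Lambda$-Lipschitz gradient, started at distance $R$ from a minimizer, it stays within distance $R$ of that minimizer and has objective error at most $2\Lambda R^2/N^2$ after $N$ calls. If the function is $\mu$-strongly convex, a *round* of $\lceil8\sqrt{\Lambda/\mu}\rceil$ calls therefore divides the distance to the minimizer by 4.

The function $F$ is 1-strongly convex, which gives the first inequality of (3.1). Its gradient has Lipschitz constant $\kappa:=1+L\tau$. Starting from $\bar x$, perform $\lceil\log_4(12/\sigma)\rceil$ rounds to get $y_0$ with

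$$\|y_0-y^*\|\leqslant R:=\sigma\|\bar x-y^*\|/12.$$

Set $F_0:=F$ and $F_{j+1}:=F_j+2^{j-1}\|\cdot-y_j\|^2$. Obtain $y_{j+1}$ by one round on $F_{j+1}$ from $y_j$. Stop at the first $r$ with $2^r\geqslant\kappa$, and call $y:=y_r$. The function $F_j$ is $2^j$-strongly convex with $(\kappa+2^j)$-Lipschitz gradient, so these rounds cost $O(\sqrt\kappa)$ in total.

Let $y_j^*$ minimize $F_j$. Adding a quadratic centred at $y_j$ cannot move the minimizer away from $y_j$. By induction,

$$\|y_j-y_j^*\|\leqslant4^{-j}R,\qquad\|y_{j+1}-y_j\|\leqslant\tfrac54\,4^{-j}R.$$

All calls of this second stage are thus within $5R$ of $y^*$. Moreover

$$\|\nabla F(y)\|\leqslant\|\nabla F_r(y)\|+\sum_{j<r}2^j\|y-y_j\|\leqslant2R+\tfrac{10}3R\leqslant\tfrac\sigma2\|\bar x-y^*\|.$$

In particular $\|y-y^*\|\leqslant\frac14\|\bar x-y^*\|$. Hence $\|\bar x-y^*\|\leqslant2\|y-\bar x\|$, and (3.1) follows. □

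### 3.2 Updating the starting point

We predict the next step by a moving average $w_k$ of past gradients. We then correct the prediction by a subproblem with a small proximal parameter, which is cheap, and enlarge this parameter only when necessary. The resulting step is an implicit, adaptive relative of quasi-hyperbolic momentum [MY19]; see also the inertial proximal method [AA01].

Set $M:=2\min\{L,m\sqrt K\}\geqslant2$ and $w_0:=g_0$. While $k<K$ and $\|g_k\|>1/2$, iteration $k$ is as follows.

1. Put $\bar x:=x_k-w_k$ and $\psi:=f-\langle w_k,\cdot\rangle$. For $\theta=2/M,\,4/M,\,8/M,\dots$, apply Lemma 3.1 with $\tau=\min\{1,\theta\}$ and $\sigma=\tau/(4\theta)$. Stop when its output satisfies $\|y-\bar x\|\leqslant m\theta/20$.
2. If $\|\nabla f(y)\|\geqslant1/8$, set $x_{k+1}:=y$ and $w_{k+1}:=w_k+(g_{k+1}-w_k)/M$.
3. Otherwise, obtain $x_{k+1}$ from Lemma 3.1 with $\psi=f$, $\bar x=x_k$, $\tau=1$, $\sigma=m/4$, and stop.

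Step 1 terminates: for $\theta\geqslant1$ the point $y^*$ is fixed, and $\|y-\bar x\|\leqslant\frac43\|y^*-\bar x\|$. Let $\theta_k$ and $p_k$ be the final values of $\theta$ and $y-\bar x$ in that step. The key estimate is the following.

**Lemma 3.2** *We have $\|w_k\|\leqslant1$ for all $k$, and $\sum_k\|p_k\|^2/\theta_k\leqslant2M$.*

*Proof* Let $f^*$ be the conjugate of $f$. The Fenchel gap

$$\Gamma(x,w):=f(x)+f^*(w)-\langle w,x\rangle$$

is nonnegative, convex in $w$, and zero at $w=\nabla f(x)$. Put

$$\Psi_k:=\Gamma(x_k,w_k)+\tfrac M2\|w_k\|^2,$$

so that $\Psi_0=M/2$. If the last iteration uses step 3, define its next state by step 2 for the purpose of this proof.

Let $d:=g_{k+1}-w_k$. Convexity in $w$, and then in $x$, gives

$$\Gamma(x_{k+1},w_{k+1})\leqslant\Gamma(x_{k+1},w_k)\leqslant\Gamma(x_k,w_k)-\langle d,v_{k+1}\rangle.$$

Since $v_{k+1}=w_k-p_k$ and $w_{k+1}=w_k+d/M$, it follows that

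$$\Psi_{k+1}-\Psi_k\leqslant\langle d,p_k\rangle+\frac{\|d\|^2}{2M}.$$

By (3.1), $\|p_k+\tau d\|\leqslant\|p_k\|/4$. Hence $\tau\langle d,p_k\rangle\leqslant-\frac34\|p_k\|^2$ and $\tau\|d\|\leqslant\frac54\|p_k\|$. Using $2/M\leqslant\tau\leqslant\theta_k$, we obtain

$$\Psi_{k+1}-\Psi_k\leqslant\Big(-\frac34+\frac{25}{64}\Big)\frac{\|p_k\|^2}\tau\leqslant-\frac{\|p_k\|^2}{4\theta_k}.$$

Both claims follow from $\Psi_k\geqslant\frac M2\|w_k\|^2$. □

**Theorem 3.3 (Upper bound, bounded reach)** *Under (1.5), the above procedure is an implementation of reach 6. Its cost is at most $C\big(K+K^{3/4}\sqrt{tL/m}\big)$.*

*Proof* We first check that a run is produced. At the end of step 1, with $d:=\nabla f(y)-w_k$,

$$\nabla f(y)-(x_k-y)=d+p_k=\frac{p_k+\tau d}\tau-\Big(\frac1\tau-1\Big)p_k.$$

Whether $\theta_k\leqslant1$ or $\theta_k>1$, this gives

$$\|\nabla f(y)-(x_k-y)\|\leqslant\frac{5\|p_k\|}{4\theta_k}\leqslant\frac m{16}. \tag{3.2}$$

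So step 2 passes both tests, by Proposition 1.1(ii). Step 3 passes them too, by (3.1).

When step 3 is used, (3.2) shows that $\|x_k-y\|\leqslant3/16$, and that $y$ is within $1/16$ of the minimizer of $\tilde f_k$. That minimizer is thus within $1/4$ of $x_k$. By (3.1), $\|v_{k+1}\|\leqslant1/3$ and $\|g_{k+1}\|\leqslant5/12$, so (1.4) holds.

Next we bound the reach. The proximal map of $\tau\psi$ in step 1 sends $x_k-w_k$ to $y^*$, and $x_k+\tau(g_k-w_k)$ to $x_k$. It is nonexpansive, and $\|w_k\|\leqslant1<2\|g_k\|$. Hence

$$\|y^*-x_k\|\leqslant\|(1-\tau)w_k+\tau g_k\|\leqslant2\|g_k\|,\qquad\|y^*-\bar x\|\leqslant4\|g_k\|.$$

By Lemma 3.1, the calls of step 1 are within $6\|g_k\|$ of $x_k$. Those of step 3 are within $2\|g_k\|$.

It remains to count the calls. The distance $\|y^*-\bar x\|$ is nondecreasing in $\tau$, and by (3.1) it lies between $\frac34\|y-\bar x\|$ and $\frac54\|y-\bar x\|$. If $\theta_k>2/M$, the value $\theta_k/2$ was rejected, so

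$$\|p_k\|\geqslant\frac35\cdot\frac{m\theta_k}{40}.$$

Lemma 3.2 then yields

$$\sum_k\theta_k\leqslant\frac{2K}M+\frac{CM}{m^2}.$$

Since $L\tau\geqslant1$, an attempt with value $\theta$ costs at most $C\sqrt{L\theta}$; for $\theta>1$ this uses $\log(4\theta)\leqslant C\sqrt\theta$. Step 1 therefore costs at most $C\sqrt{L\theta_k}$. By the Cauchy–Schwarz inequality, its total cost is at most

$$C\Big(LK\sum_k\theta_k\Big)^{1/2}\leqslant C\Big(K\sqrt{L/M}+\frac{\sqrt{LKM}}m\Big)\leqslant C\Big(K+K^{3/4}\sqrt{L/m}\Big).$$

Step 3 occurs at most once and costs at most $C\sqrt L\log(4/m)\leqslant C\sqrt{L/m}$. □

### 3.3 Looking ahead

Without a bound on the reach, we can make one long proximal step and insert the intermediate iterates afterwards. The insertion uses approximate midpoints in Minty's parametrization of the graph of $\nabla f$ [Min62].

Let $J:=\lceil\log_2K\rceil$ and $\eta:=m/(40J)$. We may assume $K=2^J$, and truncate the run afterwards. For a point $a$, write $g_a:=\nabla f(a)$, and put

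$$S(a,b):=\langle g_a-g_b,a-b\rangle\geqslant0.$$

**Lemma 3.4** *Let $h\leqslant K$ be a power of 2, let $a,b$ be points already called, and put $v:=(a-b)/h$. Assume*

$$\|g_a\|>\tfrac12,\qquad\|g_a-v\|\leqslant\eta,\qquad\|g_b-v\|\leqslant\eta,\qquad S(a,b)\leqslant h\eta^2.$$

*With at most $CJ\sqrt{Lh}$ calls, one can join $a$ to $b$ by $h$ steps passing (1.2) and (1.3).*

*Proof* We bisect recursively. Consider a pair $(a',b')$ to be joined by $h'$ steps, and let $S':=S(a',b')$.

If $h'=1$, there is nothing to insert. If $LS'\leqslant\eta^2$, insert equally spaced points without making any call. For such a point $z$, cocoercivity and monotonicity of $\nabla f$ give

$$\|g_z-g_{a'}\|^2\leqslant LS(a',z)\leqslant LS'\leqslant\eta^2. \tag{3.3}$$

Otherwise, set $\bar x:=(a'+b')/2$ and $\bar g:=(g_{a'}+g_{b'})/2$. Apply Lemma 3.1 with $\psi=f-\langle\bar g,\cdot\rangle$, $\tau=2S'/\eta^2$ and $\sigma=1/2$. This costs at most $C\sqrt{LS'}/\eta$ calls. Use the output $z$ as the middle iterate, and treat the two halves in the same way.

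Put $p:=z-\bar x$ and $q:=g_z-\bar g$. Since $\|p+\tau q\|\leqslant\|p\|/2$,

$$0\leqslant S(a',z)+S(z,b')=\frac{S'}2+2\langle p,q\rangle\leqslant\frac{S'}2-\frac{\|p\|^2}\tau. \tag{3.4}$$

Hence $\|p\|\leqslant S'/\eta$ and $\|q\|\leqslant3\|p\|/(2\tau)\leqslant\eta$.

At depth $r$ there are at most $2^r$ pairs. By (3.4), their values $S'$ sum to at most $2^{-r}h\eta^2$. The Cauchy–Schwarz inequality bounds the cost of that depth by $C\sqrt{Lh}$, which proves the bound on the calls.

The same estimate gives $S'\leqslant h'\eta^2$, so $\|p\|\leqslant h'\eta$. Each bisection thus changes the average step $(a'-b')/h'$ by at most $2\eta$. Each new gradient is within $\eta$ of the average of its two neighbours. Together with (3.3), this shows that all the steps satisfy

$$\|v_k-v\|\leqslant2J\eta,\qquad\|g_k-v\|\leqslant(J+2)\eta.$$

Consequently $\|v_k-g_k\|\leqslant5J\eta=m/8$, while $\|g_k\|\geqslant\frac12-(J+3)\eta\geqslant\frac14$. Proposition 1.1(ii) applies. □

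We now choose the long steps. Let $\delta:=\eta^2/20$, $\xi:=c_0\delta$ and $\sigma:=\xi/K$, where $c_0$ is a small enough absolute constant. A *trial of length $h$* from the current point $a$ computes a point $b$ by Lemma 3.1, with $\psi=f$, $\bar x=a$, $\tau=h$ and this $\sigma$.

To *advance by $h$ steps*, proceed as follows.

1. If $\|g_a\|\leqslant1/2$, stop the whole procedure. Otherwise make a trial of length $h$.
2. If $h=1$ or $\|g_b\|\geqslant\|g_a\|-\delta$, accept $b$ as the new current point. When $h>1$, insert the intermediate iterates by Lemma 3.4.
3. Otherwise reject $b$, and advance by $h/2$ steps twice in succession.

The implementation advances by $K$ steps from $x_0$.

**Theorem 3.5 (Upper bound, general case)** *Under (1.5), this procedure is an implementation, of cost at most $C(\log K)^2\sqrt{KtL}/m$.*

*Proof* For any trial, $v:=(a-b)/h$ satisfies $\|v-g_b\|\leqslant\sigma\|v\|$. By monotonicity,

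$$(1-\sigma)\|v\|^2\leqslant\langle g_b,v\rangle\leqslant\langle g_a,v\rangle,$$

so $\|g_b\|\leqslant\frac{1+\sigma}{1-\sigma}\|g_a\|$. At most $K$ trials are accepted. Therefore all these gradient norms are at most 2, and the norm increases by at most $O(\xi)$ between any current point and any later one. Here and below, the constants in $O(\cdot)$ are absolute. The same inequalities give

$$\begin{aligned}\|g_a-g_b\|^2&\leqslant\|g_a\|^2-\|g_b\|^2+O(\xi),\\ \langle g_a-g_b,v\rangle&\leqslant\|g_b\|\big(\|g_a\|-\|g_b\|\big)+O(\xi).\end{aligned} \tag{3.5}$$

An accepted trial of length 1 passes both tests, since $\sigma\leqslant m/2$. For a longer accepted trial, (3.5) gives $\|g_a-g_b\|\leqslant\eta/2$ and $S(a,b)\leqslant h\eta^2$. Also $\|g_b-v\|\leqslant\eta/2$. So Lemma 3.4 applies, and a run is produced.

Consider now a rejected trial of length $h$ from $a$. Put $G:=\|g_a\|>1/2$ and $u:=G-\|g_b\|>\delta$. Let $a'$ be a current point reached $T\geqslant2h$ steps after $a$, and put $G':=\|g_{a'}\|$. The accepted points in between have gradient norms in $[G'-O(\xi),G+O(\xi)]$. Summing over the accepted trials,

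$$f(a)-f(a')\geqslant T\big(G'^2-O(\xi)\big),\qquad\|a-a'\|\leqslant T\big(G+O(\xi)\big).$$

On the other hand, convexity and (3.5) yield

$$\begin{aligned}f(a)-f(a')&\leqslant\langle g_a,a-b\rangle+\langle g_b,b-a'\rangle\\&=h\langle g_a-g_b,v\rangle+\langle g_b,a-a'\rangle\\&\leqslant hGu+TG(G-u)+O(T\xi).\end{aligned}$$

Dividing by $T$, we get

$$G'^2\leqslant G^2-Gu/2+O(\xi)\leqslant G^2-\delta/8.$$

Among the rejected trials of length $h$, the first, third, fifth, and so on start at least $2h$ steps apart. There are thus $O(1/\delta)$ such trials. Each rejection creates at most two trials of half its length. So the number of trials of length $h$ is at most $\min\{K/h,C/\delta\}$.

By (1.5), $\log(1/\sigma)\leqslant CJ$. A trial and its insertions therefore cost at most $CJ\sqrt{Lh}$. Summing two geometric series, the total cost is at most

$$CJ\sqrt L\sum_{h=1,2,4,\dots}\min\Big\{\frac K{\sqrt h},\frac{\sqrt h}\delta\Big\}\leqslant CJ\sqrt{\frac{LK}\delta}\leqslant\frac{CJ^2\sqrt{LK}}m.\qquad\square$$

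This implementation certifies some iterates by (3.3) without calling them. Calling them all would add at most $K$ to its cost.

## 4 Conclusions, open questions

For the tests of [FML12] with a fixed tolerance, the best warm start of bounded reach brings the average cost of a subproblem down to the order $1+\sqrt{tL}/K^{1/4}$. Further gains require calls far from the current iterate. The tolerance has a polynomial price in both regimes, although its price is only logarithmic for a single subproblem. This supports the choice of a loose tolerance in [FML12].

That paper also relates its question to the quadratic case, which turns out to be easier. Take $t=1$, $\|g_0\|=1$ and a constant Hessian $Q$. The exact proximal iterates are $x_0-r_k(Q)g_0$, with $r_k(z)=\sum_{j=1}^k(1+z)^{-j}$. For $k\leqslant K$, we have $|r_k|\leqslant2K$ on $\operatorname{Re}z\geqslant-1/(2K)$. Bernstein's ellipse bound [Tre13, Thm. 8.2] then approximates each $r_k$ on $[0,L]$, within $m/(100L)$, by a polynomial of degree $O(\sqrt{KL}\log(KL))$. The resulting points satisfy the bound $m/16$ in (3.2), and the vectors $Q^jg_0$ can be computed by calls near $x_0$. With the same final step as in section 3.2, this classical Krylov argument gives reach 6 and cost $K+O(\sqrt{KL}\log(KL))$. Quadratic examples thus could not have given Theorem 2.4 in its full range.

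Some limitations should be kept in mind.

- We count the calls needed to execute the algorithm. Methods that change the outer iteration, such as accelerated proximal schemes, solve a different problem.
- The lower bounds concern deterministic first-order implementations in high dimension, and their constants are not optimized. They do not predict performance on problems of moderate size.
- The two examples are unbounded below. This affects only the constants: one can build them with $L/2$ and add $\frac L4(\|x\|-R)_+^2$, with $R$ so large that no call or iterate is affected.
- The parameter $t$ is fixed and $f$ is convex. Adaptive parameters and nonconvex functions are not covered.

We do not know whether the factor $\log^2K$ in Theorem 3.5 can be removed, nor the optimal cost when the reach grows with $K$.
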